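# WHAT CAN BE ESTIMATED CONSISTENTLY UNDER THE MULTIVARIATE EXTREME VALUE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. vectors with continuous marginals, we prove that a characteristic of the tail of the copula can be estimated consistently at every distribution having a stable tail dependence function \(l\) if and only if it is a continuous function of \(l\). We also determine the estimable real characteristics under any analytic family of bounds on the rate of convergence to \(l\), and we give a version that includes the marginal tails up to location and scale. For targets that move with the sample size and are continuous in total variation, a similar classification holds in probability at tail levels \(O(1/n)\). For a fixed such functional of the rescaled tail, it holds almost surely at levels \(O(\log\log n/n)\). With known marginals, both orders are sharp.

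**Key words.** Stable tail dependence function, consistent estimation, asymptotic independence, second-order condition, almost sure convergence

## 1. Introduction and Theorems

Let \(X_j=(X_j^{(1)},\dots,X_j^{(m)})\), \(j\ge1\), be i.i.d. random vectors whose distribution function \(F\) has continuous marginals \(F_1,\dots,F_m\), where \(m\ge2\). Put \(U_j^{(i)}=1-F_i(X_j^{(i)})\). The law \(\mu\) of \(U_j\) belongs to the class \(\mathcal P\) of probability measures on \((0,1]^m\) with uniform marginals. For \(x\in[0,\infty)^m\) and \(t>0\), write \(|x|=\max_i x_i\) and
\[
B_x=\{u\in(0,1]^m:u_i\le x_i\text{ for some }i\},\qquad E_t=B_{(t,\dots,t)},\qquad \tilde\mu(x)=\mu(B_x).
\]
The extreme value condition on the dependence structure is the existence of the stable tail dependence function (STDF)
\[
l(x)=l_\mu(x)=\lim_{t\downarrow0}t^{-1}\tilde\mu(tx),\qquad x\in[0,\infty)^m. \tag{1.1}
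\]
The set \(\mathcal L\) of all STDFs is convex, and it is compact for \(\|f\|=\sup_{|x|\le1}|f(x)|\). For an arbitrary non-empty \(\mathcal M\subset\mathcal L\), let \(\mathcal D(\mathcal M)\) be the class of all \(\mu\in\mathcal P\) satisfying (1.1) with \(l_\mu\in\mathcal M\). Write \(\mathcal D=\mathcal D(\mathcal L)\).

Let \(R_j^{(i)}\) be the rank of \(X_j^{(i)}\) among the first \(n\) observations, counted from the largest. Huang [14] proved the weak consistency, for \(m=2\), of
\[
l_n(x)=\frac1k\sum_{j=1}^n I\big(R_j^{(i)}\le kx_i\text{ for some }i\big). \tag{1.2}
\]
Qi [19] proved that, if \(k/n\to0\) and \(k/\log\log n\to\infty\), then
\[
\|l_n-l_\mu\|\to0\quad\text{almost surely, for every }\mu\in\mathcal D. \tag{1.3}
\]

Nothing beyond (1.1) is needed for (1.3). Later results on rates and limit distributions control the bias by further conditions; see [10], [11] and [4]. Further conditions also appear in work on other features of the tail, such as tests for asymptotic independence [9]. In this paper we ask which features of the tail can be estimated, by any method, under (1.1) alone.

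Two members of \(\mathcal P\) are *tail equivalent* if their restrictions to \(E_t\) coincide for some \(t>0\). A *tail characteristic* is a map \(J\) into a complete separable metric space \((S,d)\) that takes the same value at tail equivalent measures. No regularity of \(J\) is assumed.

We call \(J\) *estimable* on a class if there are measurable statistics \(T_n=T_n(U_1,\dots,U_n)\) with \(T_n\to J(\mu)\) in probability for every \(\mu\) in the class. The convergence need not be uniform. The estimator may use the true marginals, so our negative results also apply when these are unknown.

**Theorem 1.1.** *A tail characteristic \(J\) is estimable on \(\mathcal D(\mathcal M)\) if and only if*
\[
J(\mu)=g(l_\mu)\quad\text{for a continuous map }g:\mathcal M\to S.
\]
*In that case \(J\) has an almost surely consistent estimator which is a function of \(l_n\) alone.*

Since \(\mathcal L\) is connected, no non-constant tail characteristic with values in a discrete space is estimable on \(\mathcal D\). This covers the distinction between asymptotic dependence and independence, the groups of components that can be extreme together, and the number of atoms of the spectral measure.

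Characteristics that are not functions of \(l\) are excluded as well. An example is the coefficient \(\eta\) of Ledford and Tawn [17], however its definition is extended to a tail characteristic on \(\mathcal D\). Its consistent estimation within their model concerns a smaller class, to which the theorem does not apply.

Allowing a fixed error probability does not remove the obstruction.

**Theorem 1.2.** *Let \(l_0\in\mathcal L\), and let \(\varphi_n\) be tests with \(\limsup_n\mathbb E_\mu\varphi_n\le\alpha\) for every \(\mu\) with STDF \(l_0\). For each \(\varepsilon>0\) there is a \(\delta>0\) such that every \(\nu\in\mathcal D\) with \(\|l_\nu-l_0\|<\delta\) is tail equivalent to some \(\mu\) with \(\limsup_n\mathbb E_\mu\varphi_n<\alpha+\varepsilon\).*

Thus no test of asymptotic independence with pointwise asymptotic level \(\alpha<1\) is consistent against all alternatives in \(\mathcal D\). Similarly, confidence intervals for \(l(1,\dots,1)\) cannot have both asymptotic coverage at least \(1-\alpha>1/2\) and length tending to zero in probability at every \(\mu\in\mathcal D\). To see this, apply the theorem to the test that rejects when the interval misses \(l_0(1,\dots,1)\).

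We next determine what is gained by bounding the bias. A *rate* is a continuous non-decreasing function \(\omega\) on \([0,1]\) with \(\omega(0)=0\) and \(\omega(t)>0\) for \(t>0\). For a non-empty family \(\Omega\) of rates, let \(\mathcal D(\mathcal M,\Omega)\) consist of those \(\mu\in\mathcal D(\mathcal M)\) for which
\[
\|t^{-1}\tilde\mu(t\,\cdot)-l_\mu\|=O(\omega(t)),\quad t\downarrow0,\qquad\text{for some }\omega\in\Omega. \tag{1.4}
\]
Call \(\Omega\) *dominated* if there is one rate \(\omega^*\) with \(\omega=O(\omega^*)\) for all \(\omega\in\Omega\).

**Theorem 1.3.** *Let \(J\) be a real tail characteristic on \(\mathcal D(\mathcal M,\Omega)\).*

(a) *If \(J\) is estimable, then \(J(\mu)=g(l_\mu)\) for some \(g:\mathcal M\to\mathbb R\).*

(b) *Suppose that \(\Omega\) is an analytic (for instance, Borel) subset of \(C[0,1]\) and is not dominated. Then \(g(l_\mu)\) is estimable if and only if \(g\) is continuous.*

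(c) *Suppose that \(\Omega\) is dominated. Then \(g(l_\mu)\) is estimable if and only if \(g\) is the pointwise limit on \(\mathcal M\) of a sequence of continuous functions on \(\mathcal L\).*

*In* (b) *and* (c) *the estimator can be taken to be a rank statistic that converges almost surely.*

For analytic \(\Omega\), therefore, asymptotic independence can be decided consistently on \(\mathcal D(\mathcal L,\Omega)\) exactly when \(\Omega\) is dominated. The family \(\{t^\rho:\rho>0\}\) is dominated. The family of all slowly varying rates is not.

In applications the target often moves with \(n\), as does the probability of an event at or beyond the edge of the sample.

**Theorem 1.4.** *Fix \(K>0\). Let \(J_n:\mathcal P\to S\) be continuous in total variation, and let \(J_n(\mu)\) depend only on the restriction of \(\mu\) to \(E_{K/n}\). The following are equivalent.*

(i) *There are estimators with \(d(T_n,J_n(\mu))\to0\) in probability for every \(\mu\in\mathcal D(\mathcal M)\).*

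(ii) *There are maps \(g_n:\mathcal M\to S\) such that \(d(J_n(\mu),g_n(l_\mu))\to0\) for every \(\mu\in\mathcal D(\mathcal M)\), and \(d(g_n(\lambda_n),g_n(l))\to0\) whenever \(\lambda_n\to l\) in \(\mathcal M\).*

*When they hold, \(T_n\) can be taken to be a function of \(l_n\), with almost sure convergence.*

For almost sure estimation the boundary moves from \(1/n\) to the order \(\log\log n/n\) that occurs in (1.3). Define the rescaled tail \(\mu^{(t)}(A)=t^{-1}\mu(tA)\) for Borel subsets \(A\) of \(E=\{x\in(0,\infty)^m:\min_i x_i\le1\}\).

**Theorem 1.5.** *Let \(\Phi\) map the finite measures on \(E\) into \(S\), continuously in total variation. Let \(0<t_n\le1\) and \(nt_n=O(\log\log n)\). The following are equivalent.*

(i) *There are estimators with \(d(T_n,\Phi(\mu^{(t_n)}))\to0\) almost surely for every \(\mu\in\mathcal D(\mathcal M)\).*

(ii) *There is a continuous \(g:\mathcal M\to S\) such that \(\Phi(\mu^{(t)})\to g(l_\mu)\) as \(t\downarrow0\), for every \(\mu\in\mathcal D(\mathcal M)\).*

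An example following the proof shows that, with known marginals, the orders in Theorems 1.4 and 1.5 are sharp. When \(nt_n\to\infty\) and \(nt_n=O(\log\log n)\), it gives a target that has a weakly consistent estimator on \(\mathcal D\) but no strongly consistent one.

Finally we include the marginals, and allow \(m\ge1\). Let \(G_\gamma(y)=\exp\{-(1+\gamma y)_+^{-1/\gamma}\}\), with the usual meaning at \(\gamma=0\). For \(\theta=(\gamma_1,\dots,\gamma_m,l)\in\mathbb R^m\times\mathcal L\), put
\[
G_\theta(x)=\exp\{-l(-\log G_{\gamma_1}(x_1),\dots,-\log G_{\gamma_m}(x_m))\}.
\]
Write \(F\approx F'\) if, after an increasing affine change of each coordinate of \(F'\), the two laws coincide outside an orthant \((-\infty,z]\) with \(F_i(z_i)<1\) for all \(i\).

**Theorem 1.6.** *Let \(\Theta\subset\mathbb R^m\times\mathcal L\) be non-empty. Consider all \(F\) with continuous marginals that lie in the domain of attraction of \(G_\theta\) for some \(\theta=\theta_F\in\Theta\). Let \(J\) map this class into \(S\), with \(J(F)=J(F')\) whenever \(F\approx F'\). Then \(J\) has an estimator based on \(X_1,\dots,X_n\) that is weakly consistent throughout the class if and only if \(J(F)=g(\theta_F)\) with \(g\) continuous on \(\Theta\). In that case it has a strongly consistent one.*

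The closest earlier result that we know is due to Beirlant and Devroye [2], who showed that the density of the sample maximum has no universally consistent estimator in total variation. The minimax bounds of [10] allow the unfavourable distribution to change with \(n\), and the negative results of [3] concern scoring functions.

The form of Theorem 1.1 is modelled on the theorem of Ornstein and Weiss [18] that entropy is the only finitely observable invariant of ergodic processes. The method of misleading an estimator along sparse sample sizes is classical. The use of a known rate in Theorem 1.3(c) follows ideas of Cover [5] and of Dembo and Peres [8]. Iterated logarithm lower bounds occur in sequential testing [12] and for the Hill estimator [6]. Tails of copulas are pieced together in [1]; our proofs rest on a construction of this kind, Lemma 2.1, whose error is controlled at all levels simultaneously.

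Section 2 contains three lemmas, from which the theorems are deduced in Section 3.

## 2. Lemmas

Write \(\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|\). Let \(f\) be a \([0,1]\)-valued statistic and \(A\) an event, both based on \(n\) observations. Coupling the observations one by one gives
\[
|\mathbb E_\mu f-\mathbb E_\nu f|\le n\,\mathrm{TV}(\mu,\nu),\qquad \mathbb P_\mu(A)+\mathbb P_\nu(A^c)\ge(1-\mathrm{TV}(\mu,\nu))^n. \tag{2.1}
\]

We shall often choose measures \(\mu_1,\mu_2,\dots\) successively, with \(\mathrm{TV}(\mu_{j+1},\mu_j)\) as small as we please. After step \(j\) we may then prescribe a *tolerance* \(\eta_j>0\). Taking \(\mathrm{TV}(\mu_{j+1},\mu_j)\le2^{-j}\min_{i\le j}\eta_i\) makes the sequence converge to a measure \(\mu\) with \(\mathrm{TV}(\mu,\mu_j)\le\eta_j\) for all \(j\). The class \(\mathcal P\) is closed under such limits.

For \(0<t\le1\) set
\[
N_t(\mu,\nu)=\sup_{0<|x|\le t}\frac{|\tilde\mu(x)-\tilde\nu(x)|}{|x|},
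\]
and define \(N_t(\mu,l)\) in the same way, with \(l\) in place of \(\tilde\nu\). These quantities are convex in \(\mu\) and lower semicontinuous in total variation. By homogeneity,
\[
N_t(\mu,l)=\sup_{0<s\le t}\|s^{-1}\tilde\mu(s\,\cdot)-l\|.
\]
Since \(|\tilde\mu(x)-\tilde\mu(y)|\le\sum_i|x_i-y_i|\), the convergence in (1.1) is locally uniform. Hence (1.1) means that \(N_t(\mu,l)\to0\), and (1.4) means that \(N_t(\mu,l)=O(\omega(t))\).

Every \(l\in\mathcal L\) has the form \(l(x)=\mathbb E\max_i x_iZ_i\) with \(0\le Z_i\le m\) and \(\mathbb EZ_i=1\); see [13, Chapter 6]. Let \(V\) and \(V'\) be uniform on \((0,1]\) and \((1/m,1]\), with \(V,V',Z\) independent. Let \(\pi_l\) be the law of the vector whose \(i\)th coordinate is \(V/Z_i\) if \(V/Z_i\le1/m\), and is \(V'\) otherwise. This is a version of the generalized Pareto copula of [1]. We have
\[
1-\tilde\pi_l(x)=\big(1-l(x_1\wedge m^{-1},\dots,x_m\wedge m^{-1})\big)\,\mathbb P(V'>|x|). \tag{2.2}
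\]
In particular, \(\pi_l\in\mathcal P\) and \(\tilde\pi_l(x)=l(x)\) for \(|x|\le1/m\).

Fix a sequence dense in \(\mathcal M\). Let \(\hat l_n\) be its first member whose distance to \(l_n\) is at most \(\inf_{l\in\mathcal M}\|l_n-l\|+1/n\). Then \(\hat l_n\) is a countably valued function of \(l_n\), and
\[
\|\hat l_n-l\|\le2\|l_n-l\|+1/n,\qquad l\in\mathcal M. \tag{2.3}
\]

From now on \(c=2m(m+1)\).

**Lemma 2.1.** *For \(\mu,\nu\in\mathcal P\) and \(0<s\le1\), there is a measure \([\mu,\nu]_s\in\mathcal P\) that coincides with \(\nu\) on \(E_s\) and satisfies*
\[
\mathrm{TV}([\mu,\nu]_s,\mu)\le cs,\qquad N_t([\mu,\nu]_s,\mu)\le cN_t(\nu,\mu)\quad\text{for all }0<t\le1. \tag{2.4}
\]
*Consequently, for \(0<\tau\le1\),*
\[
N_1([\mu,\nu]_s,\mu)\le cN_\tau(\nu,\mu)+cs/\tau. \tag{2.5}
\]

**Proof.** Put \(p=\nu(E_s)\le ms\). By continuity there is an \(s^*\) with \(\mu(E_{s^*})=p\). Let \(\sigma\) be the restriction of \(\mu\) to \(E_{s^*}\), and \(\sigma'\) the restriction of \(\nu\) to \(E_s\). We shall replace \(\sigma\) by \(\sigma'\), and then move part of \(\rho=\mu-\sigma\) to restore the marginals.

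The \(i\)th marginals of \(\sigma\) and \(\sigma'\) have densities \(h_i,h_i'\) with values in \([0,1]\), and \(h_i'=1\) on \((0,s]\). Write
\[
1-h_i=(1-h_i\vee h_i')+(h_i'-h_i)_+,\qquad 1-h_i'=(1-h_i\vee h_i')+(h_i-h_i')_+.
\]
The two positive parts have the same integral, which is at most \(p\). Couple them by their quantile functions, and put the common first term on the diagonal. This gives a measure \(\Gamma_i(du,dv)\) with marginal densities \(1-h_i\) and \(1-h_i'\). Put \(D(x)=\sigma'(B_x)-\sigma(B_x)\), and let \(e_i\) be the \(i\)th unit vector. Then
\[
\Gamma_i(u\ne v)\le p,\qquad \Gamma_i\big(I(u\le y)\ne I(v\le y)\big)=\Big|\int_0^y(h_i'-h_i)\Big|=|D(ye_i)|. \tag{2.6}
\]

Disintegrate \(\Gamma_i(du,dv)=(1-h_i(u))\,du\,K_i(u,dv)\). Let \(\rho'\) be the image of \(\rho\) under the kernel \(\prod_iK_i(u_i,dv_i)\), and define
\[
[\mu,\nu]_s=\sigma'+\rho'.
\]
The marginal densities of \(\rho'\) are \(1-h_i'\). Hence \([\mu,\nu]_s\in\mathcal P\). Also \(\rho'(E_s)=0\), so this measure coincides with \(\nu\) on \(E_s\). By (2.6),
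\[
\mathrm{TV}([\mu,\nu]_s,\mu)\le(m+1)p\le cs
\]
and
\[
\big|[\mu,\nu]_s(B_x)-\mu(B_x)\big|\le|D(x)|+\sum_{i=1}^m|D(x_ie_i)|. \tag{2.7}
\]

Let \(0<|x|\le t\) and \(\Delta=|x|N_t(\nu,\mu)\). If \(|x|\le s\), the left side of (2.7) equals \(|\tilde\nu(x)-\tilde\mu(x)|\le\Delta\).

Suppose that \(|x|>s\), and let \(|y|\le|x|\). Writing \(\mathbf s=(s,\dots,s)\), we have
\[
\mu(E_s\cap B_y)=\tilde\mu(\mathbf s)+\tilde\mu(y)-\tilde\mu(y\vee\mathbf s),
\]
and the same identity holds for \(\nu\). Thus \(|\nu(E_s\cap B_y)-\mu(E_s\cap B_y)|\le3\Delta\). The sets \(E_s\) and \(E_{s^*}\) are nested, and their \(\mu\)-measures differ by \(|\tilde\nu(\mathbf s)-\tilde\mu(\mathbf s)|\le\Delta\). Therefore \(|D(y)|\le4\Delta\), and (2.7) is at most \(4(m+1)\Delta\le c\Delta\).

This proves (2.4). For (2.5), use its second inequality when \(|x|\le\tau\) and its first when \(|x|>\tau\). ∎

**Lemma 2.2.** *Let \(\mathcal Q\) be a class of probability measures, closed in total variation and equipped with an equivalence relation \(\sim\). Let \(\kappa_n\ge0\) be functions on \(\mathcal Q\), lower semicontinuous in total variation, such that \(\kappa=\limsup_n\kappa_n\) is constant on equivalence classes. Assume the following.*

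(G) *For every \(\varepsilon\in(0,1)\) there is a \(\delta>0\) such that, whenever \(\kappa(\mu)<\delta\) and \(\kappa(\nu)<\delta\), there are measures \(\mu^*\sim\nu\), arbitrarily close to \(\mu\) in total variation, with \(\kappa_n(\mu^*)\le\kappa_n(\mu)+\varepsilon\) for all \(n\).*

*Then there are numbers \(\delta_j>0\) with the following property. Let \(\kappa(\nu_j)<\delta_j\), and let \(f_{j,n}\) be \([0,1]\)-valued statistics of \(n\) observations such that*
\[
\limsup_{n\to\infty}\mathbb E_\nu f_{j,n}\ge\beta\qquad\text{for all }j\text{ and all }\nu\sim\nu_j.
\]
*Then there are \(\mu\in\mathcal Q\) and \(n_1<n_2<\cdots\) with \(\kappa(\mu)=0\) and \(\liminf_j\mathbb E_\mu f_{j,n_j}\ge\beta\).*

**Proof.** Choose \(\delta_j\downarrow0\) so that \(\delta_j\) serves in (G) for \(\varepsilon=2^{-j}\). Start with \(\mu_1=\nu_1\). Given \(\mu_j\sim\nu_j\), choose \(n_j>n_{j-1}\) with \(\mathbb E_{\mu_j}f_{j,n_j}\ge\beta-2^{-j}\), and prescribe the tolerance \(2^{-j}/n_j\). By (G), choose \(\mu_{j+1}\sim\nu_{j+1}\), sufficiently close to \(\mu_j\), with \(\kappa_n(\mu_{j+1})\le\kappa_n(\mu_j)+2^{-j}\) for all \(n\).

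By lower semicontinuity, the limit \(\mu\) satisfies \(\kappa_n(\mu)\le\kappa_n(\mu_j)+2^{1-j}\) for all \(n\) and \(j\). Hence \(\kappa(\mu)\le\delta_j+2^{1-j}\) for all \(j\), so \(\kappa(\mu)=0\). Finally, (2.1) gives \(\mathbb E_\mu f_{j,n_j}\ge\beta-2^{1-j}\). ∎

For fixed \(l_0\in\mathcal L\), the lemma applies to \(\mathcal P\) with tail equivalence and
\[
\kappa_n(\mu)=N_{1/n}(\mu,l_0). \tag{2.8}
\]
Indeed, take \(\delta=\varepsilon/(3c)\). If \(\kappa(\mu),\kappa(\nu)<\delta\), then \(N_\tau(\nu,\mu)<2\delta\) for some \(\tau\). By (2.5), \(N_1([\mu,\nu]_s,\mu)\le\varepsilon\) for all small \(s\), which gives (G). Here \(\kappa(\mu)=0\) exactly when \(\mu\) has STDF \(l_0\), and \(\kappa(\mu)=\|l_\mu-l_0\|\) on \(\mathcal D\).

**Lemma 2.3.** *Let \(G\) be an \(m\)-dimensional extreme value distribution. The hypotheses of Lemma 2.2 hold for the class of distributions on \(\mathbb R^m\) with continuous marginals, the relation \(\approx\), and*
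\[
\kappa_n(F)=\inf_{a\in(0,\infty)^m,\ b\in\mathbb R^m}\ \sup_x|F^n(ax+b)-G(x)|,
\]
*where \(ax\) is the coordinatewise product.*

**Proof.** The class is closed in total variation. Each \(\kappa_n\) is continuous in total variation and is unchanged by increasing affine changes of the coordinates. If two laws \(F,F'\) coincide outside \((-\infty,z]\), then \(F(x)=F'(x)\) for \(x\ge z\), while both values are at most \(\max_iF_i(z_i)\) for all other \(x\). Hence
\[
\sup_x|F^n(x)-F'^n(x)|\le\max_iF_i(z_i)^n, \tag{2.9}
\]
and \(\kappa\) is constant on equivalence classes.

To prove (G), put
\[
L=\log\frac2\varepsilon,\qquad L_1=2mL+1,\qquad L_2=L_1\Big(2+\frac1\varepsilon\log\frac1\varepsilon\Big),\qquad \delta=\frac{\varepsilon e^{-2L_2}}{12}.
\]
Let \(\kappa(F),\kappa(F')<\delta\). Take any integer \(r\ge2L_2\) so large that \(\kappa_n(F),\kappa_n(F')<\delta\) for all \(n\ge r\). After an affine change of \(F'\), we may assume that
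\[
\sup_x|F^r(x)-F'^r(x)|<2\delta. \tag{2.10}
\]
Choose \(z\) with \(F_i'(z_i)=1-L/r\) for all \(i\). Then \(F'^r(z)\ge(1-mL/r)^r\ge e^{-2mL}\), so \(F^r(z)\ge e^{-2mL}/2\). Thus \(1-F(z)\) and \(1-F'(z)\) are both at most \(L_1/r\).

Let \(F^*\) be the law that equals \(F'\) outside \((-\infty,z]\), and equals \(F'(z)/F(z)\) times the law \(F\) inside. It has continuous marginals, and \(F^*\approx F'\). Moreover \(\mathrm{TV}(F^*,F)\le L_1/r\), which is arbitrarily small for large \(r\).

If \(n\ge r\), then (2.9) gives \(\kappa_n(F^*)\le\delta+e^{-L}\le\varepsilon\). For \(n<r\) it suffices to show that
\[
|F^*(x)^n-F(x)^n|\le\varepsilon\quad\text{for all }x.
\]
This follows from the total variation bound when \(n\le\varepsilon r/L_1\). It is also clear when both powers are at most \(\varepsilon\).

In the remaining case, \(F(x)\ge1-n^{-1}\log(1/\varepsilon)-L_1/r\). Therefore \(F(y)\ge1-L_2/r\) at each of the points \(y=x,\ z,\ x\wedge z\). By (2.10), both \(F^r(y)\) and \(F'^r(y)\) are then at least \(e^{-2L_2}/2\), and the mean value theorem gives \(r|F(y)-F'(y)|\le4\delta e^{2L_2}\). Since
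\[
F^*(x)-F(x)=\frac{F(x\wedge z)}{F(z)}(F'-F)(z)+(F'-F)(x)-(F'-F)(x\wedge z),
\]
we obtain \(|F^*(x)^n-F(x)^n|\le r|F^*(x)-F(x)|\le12\delta e^{2L_2}=\varepsilon\). ∎

## 3. Proofs of Theorems

**Proof of Theorem 1.1.** If \(g\) is continuous, then \(g(\hat l_n)\to g(l_\mu)\) almost surely, by (1.3) and (2.3).

Conversely, let \(T_n\) be consistent for \(J\). Fix \(\mu_0\in\mathcal D(\mathcal M)\), with STDF \(l_0\). We claim that for every \(\varepsilon>0\) there is a \(\delta>0\) such that
\[
\nu\in\mathcal D(\mathcal M),\quad\|l_\nu-l_0\|<\delta\quad\Longrightarrow\quad d(J(\nu),J(\mu_0))<3\varepsilon. \tag{3.1}
\]
Taking \(l_\nu=l_0\) in this claim shows that \(J\) is a function of the STDF. The claim then says that this function is continuous.

Suppose that (3.1) fails for some \(\varepsilon\) and every \(\delta\). Apply Lemma 2.2 with (2.8). For odd \(j\), take \(\nu_j=\mu_0\). For even \(j\), take \(\nu_j\in\mathcal D(\mathcal M)\) with \(\kappa(\nu_j)<\delta_j\) and \(d(J(\nu_j),J(\mu_0))\ge3\varepsilon\). Set
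\[
f_{j,n}=I\big(d(T_n,J(\nu_j))\le\varepsilon\big).
\]
Every measure tail equivalent to \(\nu_j\) lies in \(\mathcal D(\mathcal M)\) and has the same value of \(J\). So the lemma applies with \(\beta=1\). It gives a measure \(\mu\) with STDF \(l_0\) such that
\[
\mathbb P_\mu\big(d(T_{n_j},J(\nu_j))\le\varepsilon\big)\to1.
\]
But \(T_{n_j}\to J(\mu)\) in probability. Hence \(\limsup_jd(J(\nu_j),J(\mu))\le\varepsilon\), which contradicts \(d(J(\nu_j),J(\nu_{j+1}))\ge3\varepsilon\). ∎

**Proof of Theorem 1.2.** Use (2.8) again. If the assertion fails for some \(\varepsilon\), there are \(\nu_j\in\mathcal D\) with \(\kappa(\nu_j)<\delta_j\) such that \(\limsup_n\mathbb E_\nu\varphi_n\ge\alpha+\varepsilon\) for every \(\nu\) tail equivalent to \(\nu_j\). Lemma 2.2, with \(f_{j,n}=\varphi_n\), gives a measure \(\mu\) with STDF \(l_0\) and \(\limsup_n\mathbb E_\mu\varphi_n\ge\alpha+\varepsilon\). This contradicts the hypothesis. ∎

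**Proof of Theorem 1.3.** The class \(\mathcal D(\mathcal M,\Omega)\) is closed under tail equivalence, and it contains \(\pi_l\) for every \(l\in\mathcal M\).

Suppose that \(T_n\) is consistent for \(J\), and that we construct members \(\mu_j\) of the class successively. After step \(j\), choose \(n_j>n_{j-1}\) with
\[
\mathbb P_{\mu_j}\big(|T_{n_j}-J(\mu_j)|>2^{-j}\big)\le2^{-j},
\]
and prescribe a tolerance of at most \(2^{-j}/n_j\). By (2.1), \(T_{n_j}-J(\mu_j)\to0\) in probability under the limit \(\mu\). Therefore
\[
\mu\in\mathcal D(\mathcal M,\Omega)\quad\Longrightarrow\quad J(\mu_j)\to J(\mu). \tag{3.2}
\]
We make these choices in both (a) and (b).

(a) Let \(\nu\) belong to the class and have STDF \(l\). Choose \(\omega\in\Omega\) and \(C\) with \(N_t(\nu,l)\le C\omega(t)\) for \(t\le s_0=1/m\). We show that \(J(\nu)=J(\pi_l)\).

Let \(\nu_j=\nu\) for odd \(j\), and \(\nu_j=\pi_l\) for even \(j\). Define
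\[
\mu_0=\pi_l,\qquad\mu_j=[\mu_{j-1},\nu_j]_{s_j},
\]
where \(s_j\downarrow0\) so quickly that, in addition, \(\mathrm{TV}(\mu,\mu_j)\le s_j\omega(s_j)\).

Let \(s_j<|x|\le s_{j-1}\). Since \(\mu_{j-1}=\nu_{j-1}\) on \(E_{s_{j-1}}\), we have \(N_{|x|}(\mu_{j-1},l)\le C\omega(|x|)\). By (2.4), also \(N_{|x|}(\mu_j,\mu_{j-1})\le cC\omega(|x|)\). Thus
\[
|\tilde\mu(x)-l(x)|\le(C+cC+1)\,|x|\,\omega(|x|).
\]
So \(\mu\) belongs to the class. The sequence \(J(\mu_j)\) alternates between \(J(\nu)\) and \(J(\pi_l)\), and (3.2) shows that these are equal.

(b) Sufficiency follows from Theorem 1.1. For necessity, let \(\mathbb N=\{0,1,\dots\}\). We use the following theorem of Kechris [15]. For every analytic \(A\subset\mathbb N^{\mathbb N}\), one of two statements holds:

- There is an \(f^*\) such that each \(f\in A\) satisfies \(f(r)\le f^*(r)\) for all large \(r\).
- \(A\) contains all infinite branches of a non-empty tree of finite sequences in which every node extends to a *splitting node*, that is, a node with infinitely many immediate successors.

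For a rate \(\omega\), put
\[
f_\omega(r)=\min\{h\in\mathbb N:\omega(2^{-h})\le2^{-r}\}.
\]
The map \(\omega\mapsto f_\omega\) is Borel, so \(A=\{f_\omega:\omega\in\Omega\}\) is analytic. If the first statement held, we could take \(f^*\) strictly increasing and choose a rate with \(\omega^*(2^{-f^*(r)})=2^{-r}\). Each \(\omega\in\Omega\) would then satisfy \(\omega\le2\omega^*\) near zero. Since \(\Omega\) is not dominated, the second statement holds.

Suppose that \(g(l_\mu)\) is estimable and that \(g\) is discontinuous at \(l_0\in\mathcal M\). For some \(\varepsilon>0\), there are points \(\lambda\in\mathcal M\) arbitrarily close to \(l_0\) with \(|g(\lambda)-g(l_0)|\ge\varepsilon\). Start with \(\mu_0=\pi_{l_0}\) and a splitting node \(v_1\).

At stage \(j\) we have a measure \(\mu_{2j-2}\) with STDF \(l_0\), and a splitting node \(v_j\) of length \(r_j\). Choose such a point \(\lambda_j\) with \(c\|\lambda_j-l_0\|<2^{-r_j}\), and set
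\[
\mu_{2j-1}=[\mu_{2j-2},\pi_{\lambda_j}]_{s_{2j-1}},\qquad \mu_{2j}=[\mu_{2j-1},\pi_{l_0}]_{s_{2j}}.
\]
The levels \(s_i\le1/m\) decrease to zero. By (2.5), we can take them so small that each of these two steps has \(N_1\)-distance at most \(2^{-r_j}\). Next choose an immediate successor of \(v_j\) whose last entry \(h_j\) satisfies
\[
\tau_j:=2^{1-h_j}\le s_{2j},
\]
and extend it to a splitting node \(v_{j+1}\).

The nodes \(v_j\) determine a branch \(f_\omega\) with \(\omega\in\Omega\) and \(f_\omega(r_j)=h_j\). Hence \(\tau_j\downarrow0\), and the minimality of \(h_j\) gives \(\omega(\tau_j)>2^{-r_j}\). Since \(N_{s_{2j}}(\mu_{2j},l_0)=0\), the limit \(\mu\) satisfies, for \(\tau_{j+1}\le t\le\tau_j\),
\[
N_t(\mu,l_0)\le\sum_{i>j}2\cdot2^{-r_i}\le4\cdot2^{-r_{j+1}}\le4\omega(t).
\]
Thus \(\mu\) belongs to the class. But \(|J(\mu_{2j-1})-J(\mu_{2j})|\ge\varepsilon\) for all \(j\), which contradicts (3.2).

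(c) Suppose that \(g_r\to g\) on \(\mathcal M\), with each \(g_r\) continuous on \(\mathcal L\). Let \(\omega^*\) dominate \(\Omega\), and take \(k=\lfloor n^{3/4}\rfloor\). Put
\[
D_n=\sup_x\Big|\frac1n\sum_{j=1}^nI(U_j\in B_x)-\tilde\mu(x)\Big|.
\]
Kiefer's inequality [16] gives \(\mathbb P(D_n>y)\le C_me^{-ny^2}\), so \(D_n=o(n^{-1/3})\) almost surely. The \(\lfloor kx_i\rfloor\)th order statistic of \(U_1^{(i)},\dots,U_n^{(i)}\), taken as zero when \(\lfloor kx_i\rfloor=0\), is within \(D_n+1/n\) of \(kx_i/n\). Hence
\[
\Big\|l_n-\frac nk\tilde\mu\Big(\frac kn\,\cdot\Big)\Big\|\le\frac nk(m+1)D_n+\frac mk.
\]
Set \(\varepsilon_n=(n^{-1/12}+\omega^*(k/n))^{1/2}\). By (1.4) and (2.3), for each \(\mu\) in the class we have almost surely \(\|\hat l_n-l_\mu\|\le\varepsilon_n\) for all large \(n\).

Each \(g_r\) is uniformly continuous. We can therefore let \(r(n)\to\infty\) so slowly that
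\[
\sup\{|g_{r(n)}(l)-g_{r(n)}(l')|:\ l,l'\in\mathcal L,\ \|l-l'\|\le\varepsilon_n\}\to0.
\]
Then \(g_{r(n)}(\hat l_n)\to g(l_\mu)\) almost surely.

Conversely, let \(T_n\) be consistent for \(g(l_\mu)\), and fix \(\omega\in\Omega\). By subdividing the dyadic intervals, choose \(1=y_0>y_1>\cdots\to0\) with \(y_r-y_{r+1}\le y_{r+1}\omega(y_{r+1})\). The products of the intervals \((y_{r+1},y_r]\) partition the cube into countably many cells.

For \(l\in\mathcal L\), obtain \(\mu_l\in\mathcal P\) by spreading the \(\pi_l\)-mass of each cell uniformly over that cell. The mass that enters or leaves \(B_x\) has, for some \(i\), its \(i\)th coordinate in the grid interval containing \(x_i\). Thus
\[
|\tilde\mu_l(x)-\tilde\pi_l(x)|\le m|x|\,\omega(|x|),\qquad |x|\le1.
\]
So \(\mu_l\) has STDF \(l\), and it belongs to the class when \(l\in\mathcal M\).

By (2.2), the mass of each cell is continuous in \(l\). Scheffé's lemma shows that \(l\mapsto\mu_l\) is continuous in total variation. By (2.1), the functions
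\[
g_n(l)=\tan\big(\mathbb E_{\mu_l}\arctan T_n\big)
\]
are continuous on \(\mathcal L\). They converge to \(g\) on \(\mathcal M\). ∎

**Proof of Theorem 1.4.** Under (ii), the estimator \(g_n(\hat l_n)\) works almost surely.

Assume (i), and put \(g_n(l)=J_n(\pi_l)\). Fix \(l_0\in\mathcal M\), and let \(\nu_n\in\mathcal P\) satisfy
\[
\lim_{\tau\downarrow0}\limsup_{n\to\infty}N_\tau(\nu_n,l_0)=0.
\]
It suffices to prove that
\[
d(J_n(\nu_n),J_n(\pi_{l_0}))\to0. \tag{3.3}
\]
Indeed, the two assertions in (ii) follow by taking \(\nu_n=\mu\) and \(\nu_n=\pi_{\lambda_n}\).

Suppose that the distance in (3.3) is at least \(4\varepsilon\) for all \(n\) in an infinite set \(\mathcal N\). With \(\kappa\) as in (2.8), we construct \(\mu_j\) with \(\kappa(\mu_j)\le2^{-j}\), starting from \(\mu_0=\pi_{l_0}\).

Given \(\mu_{j-1}\), choose \(\tau\le1/m\) such that \(N_\tau(\mu_{j-1},l_0)\le3\cdot2^{-j}\) and, for all large \(n\), \(N_\tau(\nu_n,l_0)\le2^{-j}\). For a large \(n=n_j\in\mathcal N\), consider
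\[
[\mu_{j-1},\nu_n]_{K/n}\qquad\text{and}\qquad[\mu_{j-1},\pi_{l_0}]_{K/n}.
\]
Both measures have \(\kappa\le2^{-j}\). By Lemma 2.1, both are within \(cK/n\) of \(\mu_{j-1}\) in total variation, and within \(5c2^{-j}\) of it for \(N_1\). Their values of \(J_n\) are \(J_n(\nu_n)\) and \(J_n(\pi_{l_0})\).

For large \(n\) we have \((1-2cK/n)^n\ge e^{-3cK}\). By (2.1), one of the two measures, which we call \(\mu_j\), therefore satisfies
\[
\mathbb P_{\mu_j}\big(d(T_{n_j},J_{n_j}(\mu_j))\ge2\varepsilon\big)\ge\tfrac12e^{-3cK}.
\]
Prescribe a tolerance of at most \(2^{-j}/n_j\), within which \(J_{n_j}\) differs from \(J_{n_j}(\mu_j)\) by at most \(\varepsilon\).

The limit \(\mu\) has \(\kappa(\mu)\le(1+5c)2^{-j}\) for all \(j\), so its STDF is \(l_0\). Also
\[
\mathbb P_\mu\big(d(T_{n_j},J_{n_j}(\mu))\ge\varepsilon\big)\ge\tfrac12e^{-3cK}-2^{-j},
\]
which contradicts (i). ∎

**Proof of Theorem 1.5.** Under (ii), take \(T_n=g(\hat l_n)\).

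Assume (i). For \(l\in\mathcal M\) and integers \(r\ge1\), put
\[
Z_r(l)=\{\Phi(\nu^{(s)}):\ \nu\in\mathcal P,\ 0<s\le1/r,\ N_{rs}(\nu,l)\le1/r\}.
\]
These sets decrease in \(r\). If \(\mu\in\mathcal D\) and \(\|l_\mu-l\|<1/r\), then \(\Phi(\mu^{(t)})\in Z_r(l)\) for all small \(t\).

It is enough to show that \(\operatorname{diam}Z_r(l)\to0\) for every \(l\in\mathcal M\). For then the closures of the \(Z_r(l)\) have a single common point \(g(l)\), and \(\Phi(\mu^{(t)})\to g(l_\mu)\). Moreover, \(\|l'-l\|<1/r\) implies \(d(g(l'),g(l))\le\operatorname{diam}Z_r(l)\), so \(g\) is continuous.

Suppose instead that \(\operatorname{diam}Z_r(l_0)>\varepsilon\) for all \(r\). We shall encode a binary sequence in a measure with STDF \(l_0\). Under (i), all but finitely many of its digits could be recovered, and we show that this is impossible.

*Step 1: the sample sizes.* Take \(K\ge1\) with \(nt_n\le K\log\log n\) for large \(n\). There is an increasing sequence \(n_i\) such that, for all large \(i\), the levels \(\tau_i=t_{n_i}\) satisfy
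\[
n_i\tau_i\le2K\log i,\qquad\tau_{i+1}\le2^{-i}\min(\tau_i,1/n_i). \tag{3.4}
\]
If \(nt_n\le1\) infinitely often, take a sufficiently sparse sequence of such \(n\). Otherwise take \(n_i=2^{i^2}\); then eventually \(\tau_i>1/n_i\) and \(n_i\tau_{i+1}\le4^{-i}K\log(i+1)\).

*Step 2: two tails at each level.* Fix an integer \(M\ge8cK\). For each \(r\), choose pairs \((\nu_r,s_r)\) and \((\nu_r',s_r')\), as in the definition of \(Z_r(l_0)\), whose values of \(\Phi\) are more than \(\varepsilon\) apart. Put
\[
\xi_r(q)=(1-q)\,\nu_r^{(s_r)}+q\,(\nu_r')^{(s_r')}.
\]
By the triangle inequality, there is a \(q_r\in\{0,1/M,\dots,1-1/M\}\) such that the two points
\[
z_{r,b}=\Phi\big(\xi_r(q_r+b/M)\big),\qquad b=0,1,
\]
are more than \(\varepsilon/M\) apart. Choose \(\eta_r>0\) so that \(d(\Phi(\xi),z_{r,b})\le\varepsilon/(3M)\) whenever \(\mathrm{TV}(\xi,\xi_r(q_r+b/M))\le\eta_r\).

Let \(r(i)\) be non-decreasing and tend to infinity so slowly that, for all \(i\ge i_0\),
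\[
\tau_i\le\min(s_{r(i)},s_{r(i)}'),\qquad r(i)\tau_i\le\tau_{i-1},\qquad2c2^{-i}\le\eta_{r(i)}.
\]
Take \(i_0\) so large that (3.4) holds for \(i\ge i_0\) and \(\sum_{i\ge i_0}2c2^{-i}\le1/2\).

We now move the chosen tails to level \(\tau_i\). Write \(r=r(i)\) and \(a=\tau_i/s_r\). Let \(\rho_i\in\mathcal P\) be the mixture, with weights \(a\) and \(1-a\), of the image of \(\nu_r\) under \(u\mapsto au\) and the uniform law on \((a,1]^m\). Then \(\tilde\rho_i(x)=a\tilde\nu_r(x/a)\) for \(|x|\le a\), and
\[
\rho_i^{(\tau_i)}=\nu_r^{(s_r)},\qquad N_{r\tau_i}(\rho_i,l_0)\le1/r.
\]
Define \(\rho_i'\) in the same way from \((\nu_r',s_r')\).

*Step 3: the encoding.* For a binary sequence \(w=(w_i)_{i\ge i_0}\), set \(\mu_{w,i_0-1}=\pi_{l_0}\) and
\[
\mu_{w,i}=(1-q)[\mu_{w,i-1},\rho_i]_{\tau_i}+q[\mu_{w,i-1},\rho_i']_{\tau_i},\qquad q=q_{r(i)}+w_i/M.
\]
This measure depends only on \(w_{i_0},\dots,w_i\). By (2.4), changing \(w_i\) changes it by at most \(2c\tau_i/M\) in total variation. By (2.4) and (3.4), the measures \(\mu_{w,i}\) converge to some \(\mu_w\in\mathcal P\), with
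\[
\mathrm{TV}(\mu_w,\mu_{w,i})\le2c\tau_{i+1}\le2c2^{-i}\min(\tau_i,1/n_i). \tag{3.5}
\]

On \(E_{\tau_i}\), the measure \(\mu_{w,i}\) coincides with \((1-q)\rho_i+q\rho_i'\). Hence \(N_{\tau_i}(\mu_{w,i},l_0)\le1/r(i)\). For \(i>i_0\), inequality (2.5) with \(\tau=r(i)\tau_i\) now gives
\[
N_1(\mu_{w,i},\mu_{w,i-1})\le3c/r(i-1).
\]
Therefore, for \(\tau_i<|x|\le\tau_{i-1}\),
\[
\frac{|\tilde\mu_w(x)-l_0(x)|}{|x|}\le\frac{1+3c}{r(i-1)}+2c2^{-i}.
\]
So every \(\mu_w\) has STDF \(l_0\).

Since \(\mu_{w,i}^{(\tau_i)}=\xi_{r(i)}(q)\), inequality (3.5) also gives
\[
d\big(\Phi(\mu_w^{(\tau_i)}),z_{r(i),w_i}\big)\le\varepsilon/(3M).
\]
Let \(\hat w_i\) be the index \(b\) for which \(z_{r(i),b}\) is nearer to \(T_{n_i}\), with \(b=0\) in case of a tie. By (i), for every \(w\),
\[
\mathbb P_{\mu_w}(\hat w_i=w_i\text{ for all large }i)=1. \tag{3.6}
\]

*Step 4: the digits cannot be recovered.* Let \(\mathbb Q_w\) be the law of independent observations in which those with indices in \((n_{i-1},n_i]\) have law \(\mu_{w,i}\). The first block is taken to be \((0,n_{i_0}]\). By (3.5), the total variation distance between \(\mathbb Q_w\) and \(\mathbb P_{\mu_w}\) is at most \(\sum_{i\ge i_0}2c2^{-i}\le1/2\). So the event in (3.6) has \(\mathbb Q_w\)-probability at least \(1/2\), for every \(w\).

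Now let the \(w_i\) be independent fair bits, and draw the observations from \(\mathbb Q_w\). Let \(\mathcal F_i\) be generated by \(w_{i_0},\dots,w_i\) and the first \(n_i\) observations. Given \(\mathcal F_{i-1}\), the bit \(w_i\) is fair. The next block is a sample of size at most \(n_i\) from one of two laws, which are within \(2c\tau_i/M\) of each other. By (2.1) and (3.4), for \(i>i_0\),
\[
\mathbb P(\hat w_i\ne w_i\mid\mathcal F_{i-1})\ge\frac12\Big(1-\frac{2c\tau_i}M\Big)^{n_i}\ge\frac12\exp\Big(-\frac{4cn_i\tau_i}M\Big)\ge\frac1{2i}.
\]
Lévy's conditional Borel–Cantelli lemma shows that \(\hat w_i\ne w_i\) infinitely often, almost surely. This contradicts the preceding paragraph. ∎

**Sharpness of Theorems 1.4 and 1.5.** Take \(\Phi(\xi)=\xi\{x:x_1=x_2\le1\}\). Then
\[
\Phi(\mu^{(t)})=H(t)/t,\qquad H(t)=\mu\{u:u_1=u_2\le t\}\le t.
\]
For the uniform law on the diagonal, this ratio is \(1\) for all \(t\le1\). Let \(I_r=(1/(r+1),1/r]\), and spread a mass equal to the length of \(I_r\) uniformly on each cube \(I_r^m\). For the resulting measure the ratio is \(0\). Both measures have STDF \(|x|\), so condition (ii) of each theorem fails for \(\mathcal M=\mathcal L\).

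Nevertheless, for any \(t_n\to0\), the statistic
\[
T_n=\frac1{nt_n}\sum_{j=1}^nI\big(U_j^{(1)}=U_j^{(2)}\le t_n\big)
\]
has mean \(H(t_n)/t_n\) and variance at most \(1/(nt_n)\). It is therefore weakly consistent whenever \(nt_n\to\infty\).

It is strongly consistent whenever \(nt_n/\log\log n\to\infty\). To see this, put \(V_j=H(U_j^{(1)})\) if \(U_j^{(1)}=U_j^{(2)}\), and otherwise let \(V_j\) be an independent uniform variable on \((H(1),1]\). Since \(H\) is continuous, the \(V_j\) are i.i.d. uniform, and almost surely \(nt_nT_n=\sum_{j\le n}I(V_j\le H(t_n))\). With \(k=\lceil nt_n\rceil\), the one-dimensional case of [19, Lemma 2.3] gives
\[
\sup_{0\le v\le k/n}\frac1k\Big|\sum_{j=1}^nI(V_j\le v)-nv\Big|\to0\quad\text{almost surely},
\]
which proves the assertion.

**Proof of Theorem 1.6.** A distribution with continuous marginals is attracted to \(G_\theta\) exactly when it has STDF \(l\) and each \(F_i\) is attracted to \(G_{\gamma_i}\); see [13, Chapter 6]. By [7, Theorem 2.2], the Pickands estimator of \(\gamma_i\) is strongly consistent on every domain of attraction when \(k/n\to0\) and \(k/\log\log n\to\infty\). Combine these estimators with \(l_n\), and project onto a sequence dense in \(\Theta\), as in (2.3). This gives \(\hat\theta_n\in\Theta\) with \(\hat\theta_n\to\theta_F\) almost surely. Hence \(g(\hat\theta_n)\) is strongly consistent when \(g\) is continuous.

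For the converse, fix \(F_0\) in the class, and apply Lemma 2.3 with \(G=G_{\theta_{F_0}}\). Weak convergence to a continuous distribution function is uniform. Therefore \(\kappa(F)=0\) exactly when \(F\) is attracted to \(G\). For \(F\) in the class we also have
\[
\kappa(F)\le\sup_x|G_{\theta_F}(x)-G(x)|,
\]
and the right side tends to zero as \(\theta_F\to\theta_{F_0}\). By (2.9), each domain of attraction is closed under \(\approx\).

These are the only properties used in deducing (3.1) from Lemma 2.2. The same argument thus shows that \(J(F)\) is arbitrarily close to \(J(F_0)\) whenever \(\theta_F\) is sufficiently close to \(\theta_{F_0}\). Hence \(J\) is a continuous function of \(\theta_F\). ∎
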